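\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\bt}{\mathsf{bt}}
\newcommand{\topic}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\em #1}}

\title{The Hardness of Approximating Minimum Covers of Query Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cover of a join result is a minimal subset of the result that keeps its projections onto the
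bags of a decomposition. For an acyclic join of $k$ relations and the decomposition given by a
join tree, the plans of Kara and Olteanu return a cover at most $k$ times larger than the
smallest one. We determine how far this factor can be improved in polynomial time.

Our main result is a lower bound. There is a constant $c>0$ such that, for every sufficiently
large $k$, the minimum cover size for some fixed acyclic query with $k$ binary relations is
NP-hard to approximate within $c(\log k)^{1/3}$. A rounding argument shows that this is tight up
to the constant. Unless $\mathrm{P}=\mathrm{NP}$, the approximation threshold for the hardest
acyclic queries with $k$ relations is therefore $\Theta((\log k)^{1/3})$.

We then consider queries whose binary relations form a tree. Unless $\mathrm{P}=\mathrm{NP}$, a
class of such queries admits one constant approximation ratio for all its members exactly when it
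has bounded pathwidth.
\end{abstract}

\section{Introduction}

This paper proves a tight limit on how small a cover of a query result can be made in polynomial
time. Covers were introduced by Kara and Olteanu~\cite{KO} as a lossless, single-relation
representation of a join result. For an acyclic join of $k$ globally consistent relations, a
cover is a minimal set of result tuples in which every input tuple takes part. A result has many
covers, and the purpose of a cover is to be small.

The size bounds in~\cite{KO} are optimal as functions of the database size when the query is
fixed. On a given database they leave a factor $k$: every cover lies between the size of the
largest relation and the total size of all relations. The cover-join operator can minimize the
cover for two relations, but a plan composed of such operators can miss the
minimum~\cite[Appendix~C]{KO}. Each result tuple covers $k$ input tuples, so the greedy set cover
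algorithm reduces the factor to $1+\ln k$~\cite{Lovasz}. One might hope for a constant, since the
usual hardness argument for set cover fails here. A relation that lists the candidate sets must
itself be covered, so every set is paid for whether or not it is chosen.

We show that no constant is possible unless $\mathrm{P}=\mathrm{NP}$. The lower bound is
$\Omega((\log k)^{1/3})$, and it has three features.

First, it holds in data complexity for very simple queries. The hard query is a complete binary
tree of binary relations, without self-joins, over a globally consistent database. The bound
applies to every polynomial-time algorithm, including those that use multiway operators or choose
their own decomposition.

Second, it is sharp. The ratio $O((\log k)^{1/3})$ is attainable for all acyclic queries. Minimum
covers thus have an approximation threshold that is unbounded, yet well below the threshold of
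about $\ln k$ for set cover with sets of size $k$~\cite{Trevisan}.

Third, it locates the source of the difficulty. Among tree-shaped queries, the ratio is forced to
grow exactly when the queries contain ever larger complete binary trees as minors.

\topic{Contributions.} The results are organized as follows.
\begin{itemize}
\item Section~\ref{sec:game} encodes strategies in a token game as databases, so that every cover
yields a way to survive the strategy. We construct a strategy with $O(L^3)$ moves that forces the
opponent to concentrate tokens in one of $L$ places, or else to spend $\Omega(L)$ times as many.
This is the technical core of the paper.

\item Section~\ref{sec:hard} uses the strategy to test Label Cover constraints. It proves
NP-hardness of the ratio $\Omega(h^{1/3})$ for the complete binary tree query of any sufficiently
large fixed height $h$ (Theorem~\ref{thm:main}). If the query is part of an input of length $N$,
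the bound becomes $\Omega((\log N)^{1/3})$, assuming
$\mathrm{NP}\not\subseteq\mathrm{DTIME}(m^{O(\log\log m)})$.

\item Section~\ref{sec:tight} checks that the lower bound cannot be raised, and derives the
pathwidth dichotomy for tree-shaped queries.
\end{itemize}
The constants in the lower bound are very poor and we have not optimized them. It describes the
growth of the ratio with $k$ and says nothing about queries of practical size. All proofs are in
the appendix.

\topic{Related work.} Three lines of work are relevant: small relations with given projections,
hardness of covering problems, and the rounding of indivisible tokens.

A minimum cover is a smallest universal relation for a globally consistent
database~\cite{HLY,BFMY}. Atserias and Kolaitis~\cite{AK} study universal relations under bag
semantics, with prescribed multiplicities. We use their gluing of consistent bags along a join
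tree; our problem is to choose the multiplicities. Li, Mani Jayaraman and Rudra~\cite{LMR} cover a
join result by Hamming balls, and Hu and Sintos~\cite{HS} seek the smallest sub-database that
preserves a query result. Both problems differ from ours. We know of no earlier inapproximability
result for minimum covers of acyclic joins.

Our reduction starts from Label Cover and decodes a cheap solution into short lists of labels, as
in the set cover reductions of Lund and Yannakakis~\cite{LY} and Feige~\cite{Feige}. Their set
systems are replaced by the token game.

The exponent $1/3$ comes from the carpool problem of Fagin and Williams~\cite{FW}. Ajtai et
al.~\cite{Ajtai} force discrepancy $\Omega(n)$ in $O(n^3)$ steps by repeatedly pairing two
participants with equal discrepancy. The loop in our Lemma~\ref{lem:sieve} is this idea. Their
adversary defeats every player, whereas a hardness reduction must let all the intended solutions
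survive. Achieving this with only a constant-factor increase in the number of moves is the new
part of our construction. Bansal et al.~\cite{BPSS} and Lei~\cite{Lei} recently proved matching
cube-root upper bounds for carpooling; these works do not address NP-hardness. The rounding in
Section~\ref{sec:tight} follows known lines. It uses the error decomposition of Rabani, Sinclair
and Wanka~\cite{RSW} and the quadratic estimate of Sauerwald and Sun~\cite{SS}. Playing a quadratic
potential against a second measure of spread also gives the cube roots in~\cite{Overhang,BPSS}.

\section{Preliminaries}\label{sec:prelim}

\topic{Covers.} Let $Q=R_1(S_1)\Join\dots\Join R_k(S_k)$ be an acyclic natural join query with
distinct relation symbols. Let $\D$ be a non-empty database that is \emph{globally consistent}:
each of its tuples takes part in the result $Q(\D)$. Tuples of different relations are regarded
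as different, and $|\D|$ is their total number. A set $K\subseteq Q(\D)$ is
\emph{result-preserving} if $\pi_{S_i}K=R_i$ for all $i$. A \emph{cover} is an inclusion-minimal
such set. This is the notion of~\cite{KO} for the decomposition given by a join tree. We write
$\opt(Q,\D)$ for the minimum size of a cover. Deleting redundant tuples turns any
result-preserving set into a cover.

Any other decomposition of $Q$ has each $S_i$ inside a bag, so its covers are result-preserving
in the above sense. Changing the decomposition therefore never gives a smaller cover.

\topic{Tree Queries.} For a tree $F$ with at least one edge, the \emph{tree query} $Q_F$ has an
attribute $A_x$ for each node $x$ and a relation $R_{xx'}(A_x,A_{x'})$ for each edge $xx'$. It is
acyclic. We write $Q_h$ for the query of the complete binary tree of height $h$. It has
$2^{h+1}-2$ relations.

\topic{Weightings.} A \emph{weighting} $y$ of $\D$ assigns a non-negative real to each tuple so
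that any two relations have the same marginals on their common attributes. That is, for each
tuple $v$ over those attributes, the tuples that agree with $v$ have the same total weight in both
relations. All relations then have the same total weight $|y|$. For a tree query, the condition
says that the weight $y[A_x=v]$ of the tuples with value $v$ is the same in all relations that
contain $A_x$. The next fact is essentially from~\cite{AK}.

\begin{proposition}\label{prop:weight}
From an integer weighting $y$ one can compute, in time polynomial in the input and $|y|$, at most
$|y|$ result tuples in which all tuples of positive weight take part. Moreover, $\opt(Q,\D)$ is
the minimum of $|y|$ over the integer weightings $y\ge1$.
\end{proposition}

Let $\opt^*(Q,\D)$ be the minimum over the real weightings $y\ge 1$. It is the value of a linear
program of polynomial size, and $\max_i|R_i|\le\opt^*\le\opt\le|\D|$.

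\topic{Label Cover.} An instance $G$ with alphabet size $q$ and degree $d$ is a $d$-regular
bipartite multigraph $(V,E)$ with a non-empty constraint $\Lambda_e\subseteq[q]^2$ for each edge
$e=(u,v)$. A map $f:V\to[q]$ satisfies $e$ if $(f(u),f(v))\in\Lambda_e$. The value $\val(G)$ is
the largest fraction of edges that one map satisfies.

\begin{theorem}[\cite{AS,ALMSS,Raz,Feige}]\label{thm:lc}
There is a constant $\kappa$ with the following property. For every $\eta\in(0,1/2]$ there are
integers $2\le q,d\le\eta^{-\kappa}$ and a reduction that maps a SAT formula of length $m$, in
time $m^{O(\log(1/\eta))}$, to an instance $G$ with alphabet size $q$ and degree $d$. If the
formula is satisfiable then $\val(G)=1$, and otherwise $\val(G)\le\eta$.
\end{theorem}

This is the $\ell$-fold parallel repetition of the clause--variable game for Feige's 3SAT-5, with
$\ell=O(\log(1/\eta))$ and $q=7^\ell$. Its two sides have degrees $3^\ell$ and $5^\ell$. Replacing
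each vertex by as many copies as its degree keeps the value and makes the graph $15^\ell$-regular.

\topic{Computational Model.} Lower bounds are for a fixed query unless stated otherwise. Our
algorithms are deterministic and polynomial in both the query and the database. The
$O$-notation hides only absolute constants.

\section{A Token Game for Covers}\label{sec:game}

In this section we describe covers of $Q_h$ by a game and construct the strategy on which the
lower bound rests. The tuples of a cover become tokens, and attribute values become cups that hold
them.

\subsection{Strategies as Databases}

Fix a finite non-empty set $\Lambda$ of \emph{labels}. We write $\one\in\mathbb Z^\Lambda$ for the
all-ones vector and $\one_S$ for the indicator vector of $S\subseteq\Lambda$. Vectors are compared
coordinatewise.

\begin{definition}[Token Game]
A \emph{cup} $P$ has a \emph{profile} $w_P\in\mathbb Z^\Lambda$ with $w_P\ge\one$ and holds a
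whole number of tokens. The game is played on a finite collection of cups by \emph{Builder} and
\emph{Solver}. Builder knows the profiles, but learns about the tokens only by asking. In one
move, Builder does one of the following.
\begin{itemize}
\item \emph{Ask} a yes/no question about the current token counts. The answer is truthful.
\item \emph{Merge} each of some disjoint sets of cups into one cup. Profiles and tokens add up.
\item \emph{Split} each of some cups into parts whose profiles are at least $\one$ and add up to
the old profile. Solver distributes the tokens of the old cup among its parts.
\end{itemize}
Builder wins if at some point a cup holds no token.
\end{definition}

A strategy of Builder chooses each move from the answers so far. It stops if its next move is
undefined or illegal, so it is defined for all sequences of answers, even contradictory ones. We
usually give only lower bounds on profiles. Any surplus in a split goes to an arbitrary part.

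\begin{proposition}\label{prop:game}
For each strategy with at most $h$ moves, where $h\ge1$, there is a globally consistent database
for $Q_h$ in which the values of the root attribute $A$ are the starting cups, and the following
hold.
\begin{enumerate}
\item[(i)] For each label $\lambda$ there is an integer weighting $y\ge1$ with
$y[A=P]=w_P(\lambda)$ for all starting cups $P$.
\item[(ii)] Let $y\ge1$ be any integer weighting. If each cup $P$ starts with $y[A=P]$ tokens,
then Solver can play against the strategy so that no cup is ever empty.
\end{enumerate}
\end{proposition}

Each label is thus an intended solution, which survives every strategy. We need a strategy that
defeats any Solver whose tokens are spread thinly over the intended solutions.

\subsection{Defeating a Thinly Spread Solver}

Put $\delta=2^{-9}$.

\begin{definition}[Stock]
Let $L$ and $X$ be powers of $4$ with $L\ge1$ and $X\ge2^{50}L$. An \emph{$(L,X)$-stock} consists
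of $\ell\le L$ cups and sets $\Lambda_1,\dots,\Lambda_\ell$ with union $\Lambda$, all known to
Builder. The $i$-th cup has profile at least $4\cdot\one+X\one_{\Lambda_i}$ and holds at most
$\delta X-L$ tokens.
\end{definition}

\begin{theorem}\label{thm:stock}
Builder wins from any $(L,X)$-stock within $O((LX)^{3/2})$ moves, regardless of $|\Lambda|$. For
$X=2^{50}L$ this is $O(L^3)$ moves.
\end{theorem}

\begin{example}
Let $\Lambda=[L]$ and let the $i$-th cup have profile $4\cdot\one+X\one_{\{i\}}$. With $X+4$
tokens in one cup and $4$ in each other cup, Solver survives by following one label. If tokens
were divisible, Solver would also survive with $4+X/L$ tokens per cup, by following the average of
the labels. With whole tokens, Solver loses even with $\delta X-L$ tokens per cup. This is about
$\delta L$ times the total that suffices when the tokens are concentrated.
\end{example}

The proof has two layers. The first removes tokens from a cup while keeping most of its profile.
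We view the profile as a sum of small \emph{packets}. Only this step forces Solver to round.

\begin{lemma}[Sieve]\label{lem:sieve}
Let $1\le s<n$, and let $(z_j)_{j\in J}$ be a family of at most $\binom n2$ vectors in
$\{0,1\}^\Lambda$, called packets. Suppose that a cup has profile at least
$n\one+\sum_{j\in J}z_j$ and holds $N\le n^2$ tokens. Within $O(n^3)$ moves, Builder obtains from
it a cup with $N'$ tokens and profile at least $s\one+\sum_{j\in J\setminus Z}z_j$. The set $Z$ of
lost packets is known to Builder, and
\[
N'\le\frac sn\,N,\qquad |Z|\le\frac{(n-s)^2}{2}+2(N-N').
\]
\end{lemma}

For $s=(1-\varepsilon)n$, at least an $\varepsilon$-fraction of the tokens is removed. The number
of lost packets is only $\varepsilon^2n^2/2$, plus two for each removed token. So repeated sieving
with small $\varepsilon$ removes almost all tokens and loses few packets, provided that packets
far outnumber tokens.

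Solver can direct the losses at a few labels and wipe out their packets. The second layer copes
with this by keeping a spare part of every stock cup. Most labels are regrouped into fewer cups,
and the damaged ones fall back on their spares.

\begin{lemma}[Shrinking]\label{lem:shrink}
From an $(L,X)$-stock, within $O((LX)^{3/2})$ moves, Builder wins if $L<64$ and obtains an
$(L/16,X/4)$-stock if $L\ge64$.
\end{lemma}

Theorem~\ref{thm:stock} follows by iterating Lemma~\ref{lem:shrink}. The product $LX$ drops by a
factor $64$ each time, so the move counts form a geometric series.

\section{Hardness of Approximating Minimum Covers}\label{sec:hard}

We now turn the strategy into a test for one Label Cover constraint and run all tests in one
database. In this section $L\ge4$ is a power of $4$, $q\ge2$ is the alphabet size, and
\[
X=2^{50}L,\qquad Y=qX.
\]

\begin{definition}[Constraint Game]
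The game of a constraint $\Lambda\subseteq[q]^2$ has label set $\Lambda$ and starting cups
$(u,i)$ and $(v,i)$ for $0\le i\le q$. The cups $(u,0)$ and $(v,0)$ have profile $Y\one$. For
$i\ge1$, the profile of $(u,i)$ at the label $(a,b)$ is $1+Y$ if $i=a$ and $1$ otherwise. That of
$(v,i)$ is $1+Y$ if $i=b$ and $1$ otherwise. A starting cup with $i\ge1$ is \emph{rich} if it
holds more than $2^{-11}Y$ tokens.
\end{definition}

\begin{lemma}\label{lem:test}
In the game of any non-empty constraint $\Lambda$, Builder has a strategy with $O(L^3+L\log q)$
moves that wins whenever the starting cups hold at most $2^{-13}LY$ tokens in total and there is
no $(a,b)\in\Lambda$ for which both $(u,a)$ and $(v,b)$ are rich.
\end{lemma}

A Solver with few tokens must therefore reveal a satisfying pair among a few rich cups. Different
branches of the query can test different constraints on the same tokens.

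\begin{proposition}\label{prop:red}
There is a constant $C$ with the following property. Let $G$ be a Label Cover instance with vertex
set $V$, alphabet size $q$ and degree $d$, and let $h\ge C(L^3+L\log q+\log d)$. In time
polynomial in $|G|$, $q$ and $2^h$, one can construct a globally consistent database $\D$ for
$Q_h$ such that:
\begin{enumerate}
\item[(i)] if $\val(G)=1$, then $\opt(Q_h,\D)\le3Y|V|$;
\item[(ii)] if $\val(G)\le1/L^2$, then $\opt(Q_h,\D)>2^{-16}LY|V|$.
\end{enumerate}
\end{proposition}

The gap is linear in $L$ and the height is cubic in $L$. This gives our main result.

\begin{theorem}\label{thm:main}
There are constants $c>0$ and $h_0$ such that the following problem is NP-hard for every fixed
$h\ge h_0$. Given a globally consistent database $\D$ and an integer $t$, distinguish
\[
\opt(Q_h,\D)\le t\qquad\text{from}\qquad\opt(Q_h,\D)>c\,h^{1/3}\,t .
\]
\end{theorem}

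Since $Q_h$ has $k=2^{h+1}-2$ relations, the factor is $\Omega((\log k)^{1/3})$. The same
construction gives an unconditional bound for the linear program and a bound in terms of the
input length.

\begin{corollary}\label{cor:gap}
For every sufficiently large $h$ there is a globally consistent database $\D$ with
$\opt(Q_h,\D)=\Omega(h^{1/3})\cdot\opt^*(Q_h,\D)$.
\end{corollary}

\begin{corollary}\label{cor:comb}
Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(m^{O(\log\log m)})$. There is a constant $c'>0$
such that no polynomial-time algorithm, given a tree query and a database of total length $N$,
approximates the minimum cover size within $c'(\log N)^{1/3}$ for all large $N$.
\end{corollary}

\section{Tightness and a Dichotomy for Tree Queries}\label{sec:tight}

We first verify that the lower bounds of Section~\ref{sec:hard} have the right order. It suffices
to scale an optimal real weighting and round it from the root of a join tree downwards.

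\begin{proposition}\label{prop:upper}
Given an acyclic query $Q$ with $k\ge2$ relations and a globally consistent database $\D$, one
can compute in polynomial time a cover of size at most
$\bigl(4\lceil(\ln k)^{1/3}\rceil+5\bigr)\cdot\opt^*(Q,\D)$.
\end{proposition}

For a fixed cyclic query and a decomposition with $k$ bags, the same ratio follows by first
materializing the bags as in~\cite[Proposition~3]{KO}.

We next ask which tree queries are hard. Let $\bt(F)$ be the largest height of a complete binary
tree that is a minor of $F$.

\begin{theorem}\label{thm:tree}
For every tree $F$ with at least one edge, a cover for $Q_F$ of size at most
$(\bt(F)+3)\cdot\opt$ can be computed in polynomial time. If $\bt(F)\ge h_0$, then approximating
$\opt$ for the fixed query $Q_F$ within $c\cdot\bt(F)^{1/3}$ is NP-hard, with $c$ and $h_0$ as in
Theorem~\ref{thm:main}.
\end{theorem}

\begin{example}
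Paths and stars have $\bt(F)\le1$, so they admit a constant ratio however many relations they
have. On the other hand, for every $k\ge2$, adding leaves to a complete binary tree gives a tree
with exactly $k$ edges and $\bt(F)\ge\lfloor\log_2k\rfloor-1$. The lower bound
$\Omega((\log k)^{1/3})$ thus holds for every sufficiently large $k$.
\end{example}

Pathwidth is monotone under minors, complete binary trees have unbounded pathwidth, and graphs
that exclude a fixed forest as a minor have bounded pathwidth~\cite{RS}. So $\bt$ is bounded on a
class of trees exactly when pathwidth is.

\begin{corollary}[Theorem~\ref{thm:tree}]
Assume $\mathrm P\ne\mathrm{NP}$, and let $\mathcal F$ be a class of trees. There is a constant
$r$ such that minimum covers for each $Q_F$ with $F\in\mathcal F$ can be approximated within $r$
in polynomial time if and only if $\mathcal F$ has bounded pathwidth.
\end{corollary}

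\section{Conclusion}

Cover-join plans come within a factor $k$ of the minimum cover. Unless $\mathrm P=\mathrm{NP}$,
polynomial-time algorithms can lower this factor to $\Theta((\log k)^{1/3})$ and no further. The
threshold is a worst case over queries with $k$ relations. For an individual tree query with large
$\bt(F)$, we only locate it between the orders $\bt(F)^{1/3}$ and
$\min\{\bt(F),(\log k)^{1/3}\}$. Closing this gap, and extending the dichotomy to acyclic queries
of higher arity, remain open.

\begin{thebibliography}{99}\small
\bibitem{Ajtai} M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, and O.~Waarts. Fairness
in scheduling. \emph{J. Algorithms}, 29(2):306--357, 1998.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and
the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.
\bibitem{AS} S.~Arora and S.~Safra. Probabilistic checking of proofs: A new characterization of
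NP. \emph{J. ACM}, 45(1), 1998.
\bibitem{AK} A.~Atserias and P.~G. Kolaitis. Structure and complexity of bag consistency. In
\emph{PODS}, 2021. arXiv:2012.12126.
\bibitem{BPSS} N.~Bansal, M.~Prabhu, S.~Singla, and S.~M. Sundaram. The cube-root phenomenon in
online carpooling. arXiv:2609.21348, 2026.
\bibitem{BFMY} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis. On the desirability of acyclic
database schemes. \emph{J. ACM}, 30(3):479--513, 1983.
\bibitem{FW} R.~Fagin and J.~H. Williams. A fair carpool scheduling algorithm. \emph{IBM J. Res.
Dev.}, 27(2), 1983.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM},
45(4):634--652, 1998.
\bibitem{HLY} P.~Honeyman, R.~E. Ladner, and M.~Yannakakis. Testing the universal instance
assumption. \emph{Inf. Process. Lett.}, 10(1), 1980.
\bibitem{HS} X.~Hu and S.~Sintos. Finding smallest witnesses for conjunctive queries. In
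\emph{ICDT}, 2024.
\bibitem{KO} A.~Kara and D.~Olteanu. Covers of query results. In \emph{ICDT}, 2018. Numbering
refers to arXiv:1709.01600.
\bibitem{Lei} Y.~Lei. Online carpooling against an oblivious adversary. arXiv:2611.00388, 2026.
\bibitem{LMR} S.~Li, S.~V. Mani Jayaraman, and A.~Rudra. Covering the relational join.
arXiv:2003.09537, 2020.
\bibitem{Lovasz} L.~Lov\'asz. On the ratio of optimal integral and fractional covers.
\emph{Discrete Math.}, 13(4), 1975.
\bibitem{LY} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems.
\emph{J. ACM}, 41(5):960--981, 1994.
\bibitem{Overhang} M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick. Maximum overhang.
\emph{Amer. Math. Monthly}, 116(9), 2009.
\bibitem{RSW} Y.~Rabani, A.~Sinclair, and R.~Wanka. Local divergence of Markov chains and the
analysis of iterative load-balancing schemes. In \emph{FOCS}, 1998.
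\bibitem{Raghavan} P.~Raghavan. Probabilistic construction of deterministic algorithms:
Approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 37(2), 1988.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. I. Excluding a forest. \emph{J. Combin.
Theory Ser. B}, 35(1), 1983.
\bibitem{SS} T.~Sauerwald and H.~Sun. Tight bounds for randomized load balancing on arbitrary
network topologies. In \emph{FOCS}, 2012. arXiv:1201.2715.
\bibitem{Trevisan} L.~Trevisan. Non-approximability results for optimization problems on bounded
degree instances. In \emph{STOC}, 2001.
\end{thebibliography}

\appendix

\section{Missing Proofs of Section~\ref{sec:prelim}}

\subsection{Proof of Proposition~\ref{prop:weight}}

Let $y$ be an integer weighting. List each relation with $y(t)$ copies of each tuple $t$. Start
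with the list of the root of a join tree and add the other relations top-down. The attributes that
a new relation shares with the earlier ones all belong to its parent. The two have equal marginals
on these attributes, so the current rows can be matched one-to-one with the listed tuples of the
new relation, with matched tuples agreeing there. Join the matched pairs. In the end we have $|y|$
result tuples, possibly with repetitions, and each input tuple $t$ takes part in $y(t)$ of them.

If $y\ge1$, these tuples are result-preserving, so $\opt\le|y|$. Conversely, given a cover $K$,
let $y(t)$ count the tuples of $K$ that project to $t$. This is an integer weighting with $y\ge1$
and $|y|=|K|$. \qed

\section{Missing Proofs of Section~\ref{sec:game}}

\subsection{Proof of Proposition~\ref{prop:game}}

\step{Construction.} Pad the strategy to exactly $h$ moves with moves that do nothing. A node $x$
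of depth $j$ in the complete binary tree is a string of $j$ bits. Read its $i$-th bit as the
answer if move $i$ is a question, and ignore the bit otherwise. Then $x$ determines the first $j$
moves and hence a collection of cups with profiles. These cups are the values of $A_x$.

For a child $x'$ of $x$, let $R_{xx'}$ contain $(P,P')$ if the move at $x$ merges $P$ into $P'$,
or splits $P$ and has $P'$ as a part, or leaves $P=P'$ untouched. For a question this is the
identity relation. The relation $R_{xx'}$ projects onto all cups at $x$ and onto all cups at
$x'$. So every tuple extends along the tree to a result tuple, and the database is globally
consistent.

\step{Proof of (i).} Give $(P,P')$ the weight $w_P(\lambda)$ in a merge and $w_{P'}(\lambda)$ in
all other cases. These are positive integers. Profiles are additive, so every cup $P$ has marginal
$w_P(\lambda)$ in each relation that contains its attribute.

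\step{Proof of (ii).} We walk down from the root and maintain that, at node $x$, each cup $P$
holds $y[A_x=P]$ tokens. At a question, go to the child given by the true answer; the relation is
the identity, so the marginals do not change. At any other move, go to the left child $x'$. In a
merge, each old cup occurs in exactly one tuple, so the new marginals are the sums of the old
ones. In a split, Solver puts $y(P,P')$ tokens into the part $P'$. These numbers add up to
$y[A_x=P]$, and $y(P,P')=y[A_{x'}=P']$. All marginals are at least $1$, so no cup is ever empty.
\qed

\subsection{Proof of Lemma~\ref{lem:sieve}}

\step{Setup.} Add zero vectors so that there is exactly one packet $z_{ij}$ for each unordered
pair $\{i,j\}\subseteq[n]$. Builder splits the cup into cups $1,\dots,n$ and gives $z_{ij}$ to
one of the cups $i$ and $j$. The profile of each cup is at least $\one$ plus the sum of its
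packets. Let $p_i$ be the number of packets in cup $i$, including zero packets, and let $c_i$ be
its number of tokens. Define its \emph{score} as
\[
\sigma_i=p_i-2c_i .
\]
Builder learns all $c_i$ by counting upwards, with at most $N+n$ questions.

\step{Breaking ties.} While there are $i\ne j$ with $\sigma_i=\sigma_j$, Builder merges the cups
$i$ and $j$ and splits them again. The two new profiles equal the old ones, except that $z_{ij}$
changes sides. Whatever Solver does, $\sigma_i$ changes by an \emph{odd} integer $r$, and
$\sigma_j$ changes by $-r$. Builder learns the sign and size of $r$ with at most $|r|+1$
questions. The iteration thus takes at most $|r|+3\le4|r|$ moves.

Consider $\Phi=\sum_{a<b}|\sigma_a-\sigma_b|$. The term for $\{i,j\}$ grows from $0$ to $2|r|$.
For each other index $l$, the sum of the terms for $\{i,l\}$ and $\{j,l\}$ does not decrease, by
convexity of the absolute value. So $\Phi$ grows by at least $2|r|$. At all times,
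\[
0\le\Phi\le n\sum_a|\sigma_a|\le n\Bigl(\binom n2+2N\Bigr)\le3n^3 .
\]
The loop therefore ends within $6n^3$ moves.

\step{Keeping the highest scores.} The scores are now distinct integers. Renumber the cups so that
$\sigma_1>\dots>\sigma_n$. Then $\sigma_a-\sigma_b\ge b-a$ for $a<b$, and so
\[
n\sum_{a\le s}\sigma_a-s\sum_{a\le n}\sigma_a=\sum_{a\le s<b}(\sigma_a-\sigma_b)
\ge\sum_{a\le s<b}(b-a)=\frac{n\,s(n-s)}2 .
\]
The scores add up to $\binom n2-2N$. Hence
\begin{equation}\label{eq:top}
\sum_{a\le s}\sigma_a\ \ge\ \frac{s(n-1)}2+\frac{s(n-s)}2-\frac{2sN}n
\ =\ \binom s2+s(n-s)-\frac{2sN}n .
\end{equation}
Builder merges the cups $1,\dots,s$. Let $N'$ be the number of their tokens, and let $\gamma$ be
the number of packets $z_{ab}$ with $a\le s<b$ that lie in cup $b$. The left side
of~\eqref{eq:top} equals $\binom s2+s(n-s)-\gamma-2N'$. Therefore
\[
N'+\frac\gamma2\le\frac sn\,N .
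\]
This gives $N'\le sN/n$ and $\gamma\le2(N-N')$. The merged cup contains $s\one$ and all packets
except these $\gamma$ and the $\binom{n-s}2$ packets with both indices above $s$. \qed

\subsection{Proof of Lemma~\ref{lem:shrink}}

Put $X'=X/4$. The stock holds at most $\delta LX$ tokens in total.

\step{Step 1: Spares, units and the pot.} Builder splits the $i$-th stock cup into four parts,
each with profile at least $\one+X'\one_{\Lambda_i}$. With two questions Builder finds a part
with the fewest tokens. This is the \emph{spare} of type $i$. It holds at most $\delta X'-L/4$
tokens.

Builder takes a second part of every stock cup and merges these parts. The sets $\Lambda_i$ cover
$\Lambda$, so the resulting profile is at least $X'\one$. Builder splits this cup into $X'$ cups.
At least half of them hold at most
\[
2\delta LX/X'=8\delta L=L/64
\]
tokens each. We call such cups \emph{units}. There are at least $X/8$ of them, and Builder
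identifies them with $X'$ questions. If $L<64$, the units are empty and Builder has won. From now
on let $L\ge64$.

The remaining two parts of all stock cups are merged into one cup, the \emph{pot}. For each $i$,
its profile contains $2X'$ packets $\one_{\Lambda_i}$, which we say have type $i$. There are at
most $LX/2$ packets in total.

\step{Step 2: Sieving the pot.} Let $n=2\sqrt{LX}$ and $\varepsilon=2^{-13}$. Since $L$ and $X$
are powers of $4$ and $X\ge2^{50}L$, the number $n$ is a power of $2$ with
\[
2^{26}L\le n\le2^{-24}X .
\]
In particular, $\varepsilon n$ is an integer. Also $\binom n2\ge n^2/4=LX$.

Builder merges $n$ units into the pot and then plays $16/\varepsilon$ rounds. In each round,
Builder applies Lemma~\ref{lem:sieve} to the pot with $s=(1-\varepsilon)n$, and merges
$\varepsilon n$ fresh units into the resulting cup. This cup is the new pot. Its profile is again
at least $n\one$ plus the packets not yet lost. It holds at most $\delta LX\le n^2$ tokens, since
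all its tokens come from the stock. So the lemma applies in every round.

This step uses $17n$ units. Together they hold at most
$17n\cdot8\delta L\le136\cdot2^{-24}\delta LX\le2^{-16}\delta LX$ tokens. Each sieve multiplies
the number of tokens in the pot by at most $1-\varepsilon$. The final pot therefore holds at most
\begin{equation}\label{eq:pot}
(1-\varepsilon)^{16/\varepsilon}\,\delta LX+2^{-16}\delta LX\ \le\ 2^{-15}\delta LX
\end{equation}
tokens.

Tokens that leave the pot never return. So the differences $N-N'$ in Lemma~\ref{lem:sieve} add up
to at most $\delta LX$ over all rounds. The total number of lost packets is thus at most
\[
\frac{16}\varepsilon\cdot\frac{\varepsilon^2n^2}2+2\delta LX=(32\varepsilon+2\delta)LX=2^{-7}LX .
\]
Call a type \emph{depleted} if more than $X'$ of its packets were lost. At most
$2^{-7}LX/X'=L/32$ types are depleted. Every other type still has at least $X'$ packets in the
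pot.

\step{Step 3: Regrouping.} Partition the non-depleted types into at most $L/64$ groups of at most
$64$ types each. For a group $\Gamma$, let $\Lambda_\Gamma=\bigcup_{i\in\Gamma}\Lambda_i$. If
there are any groups, Builder splits the pot into one cup per group, with profile at least
$\one+X'\one_{\Lambda_\Gamma}$. This is possible because $n\ge L$.

Call a group \emph{cheap} if its cup holds at most $\delta X/8$ tokens. Builder asks which groups
are cheap. By~\eqref{eq:pot}, at most $2^{-12}L$ groups are not cheap. These contain at most
$L/64$ types.

Builder selects the cups of the cheap groups, the spares of the depleted types, and the spares of
the types in groups that are not cheap. The label sets of the selected cups cover $\Lambda$. The
number of selected cups is at most
\[
L/64+L/32+L/64=L/16 .
\]
Builder merges three fresh units into each of them. Each now has profile at least
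$4\cdot\one+X'\one_S$, where $S$ is its label set. Its number of tokens is at most
\[
\max\{\delta X'-L/4,\ \delta X/8\}+3L/64\ \le\ \delta X'-L/16 ,
\]
where we use $\delta X/8=\delta X'-\delta X/8\le\delta X'-L$. The numbers $L/16$ and $X'$ are
powers of $4$ with $X'\ge2^{50}L/16$. So the selected cups form an $(L/16,X')$-stock.

\step{Resources.} In all, at most $17n+3L/16\le18n\le X/8$ units are used, so Step~1 supplies
enough of them. Steps 1 and 3 take $O(X+L)$ moves. Step~2 consists of a constant number of sieves
and takes $O(n^3)=O((LX)^{3/2})$ moves. \qed

\section{Missing Proofs of Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:test}}

We show that Builder obtains an $(L,X)$-stock within $O(L\log q)$ moves. Theorem~\ref{thm:stock}
then completes the proof.

\step{Forming blocks.} List the $2q$ cups $(u,1),\dots,(u,q),(v,1),\dots,(v,q)$ and cut the list
into blocks from left to right. If the next cup is rich, it forms a \emph{rich block} on its own.
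Otherwise the next block is the longest run of cups with at most $2^{-11}Y$ tokens in total. Any
two consecutive blocks hold more than $2^{-11}Y$ tokens together. The total is at most
$2^{-13}LY$, so there are at most $2(L/4)+1\le L$ blocks. Builder learns the end of each block,
and whether it is rich, with $O(\log q)$ questions per block.

Builder merges each non-rich block into one cup. For the $i$-th such block, let $\Lambda_i$ be the
set of labels $(a,b)$ for which the block contains $(u,a)$ or $(v,b)$. The merged cup has profile
at least $Y\one_{\Lambda_i}$ and at most $2^{-11}Y$ tokens. By assumption, for each label $(a,b)$
one of $(u,a)$ and $(v,b)$ is not rich. So the sets $\Lambda_i$ cover $\Lambda$.

\step{Scaling down.} Builder splits $(u,0)$ into $2L$ parts with profile at least $4q\one$ each,
which is possible as $8Lq\le Y$. At least $L$ parts hold at most $2^{-13}Y$ tokens. Builder finds
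them with $2L$ questions and merges a different one into each block cup. The $i$-th block cup now
has profile at least $q(4\cdot\one+X\one_{\Lambda_i})$. It holds at most
$(2^{-11}+2^{-13})Y\le q\,\delta X/2$ tokens.

Builder splits it into $q$ parts with profile at least $4\cdot\one+X\one_{\Lambda_i}$, and finds a
part with the fewest tokens using $O(\log q)$ questions. That part holds at most
$\delta X/2\le\delta X-L$ tokens. These parts, one per non-rich block, form an $(L,X)$-stock. \qed

\subsection{Proof of Proposition~\ref{prop:red}}

\step{Construction.} Let $h_1=\lceil\log_2d\rceil$. Choose $C$ so that $h-h_1$ is at least the
number of moves in Lemma~\ref{lem:test}. For each edge $e=(u,v)$, let $\D_e$ be the database for
$Q_{h-h_1}$ that Proposition~\ref{prop:game} associates with the strategy for $\Lambda_e$. Its root
values are the cups $(u,i)$ and $(v,i)$. Name its other values so that different edges share none
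of them.

The root attribute $A$ of $Q_h$ takes the values $(u,i)$ for $u\in V$ and $0\le i\le q$. All
relations above depth $h_1$ are the identity on these values. By K\H{o}nig's theorem, $E$ is a
disjoint union of $d$ perfect matchings, which can be found in polynomial time. Assign a matching
to each of the $2^{h_1}$ nodes at depth $h_1$, using every matching at least once. In the subtree
of a node with matching $\mathcal M$, take the relation-wise union of the databases $\D_e$ for
$e\in\mathcal M$. They have disjoint values, and their root values together are exactly the values
of $A$. The resulting database $\D$ is therefore globally consistent.

Each game has at most $2(2Y+q)$ cups at any time, because all profiles are positive and the total
profile is conserved. The strategy is given by explicit polynomial-time rules. So $\D$ can be
constructed within the stated time.

\step{Proof of (i).} Let $f$ satisfy all edges. On each copy of $\D_e$ with $e=(u,v)$, use the
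weighting of Proposition~\ref{prop:game}(i) for the label $(f(u),f(v))\in\Lambda_e$. It gives the
value $(u,i)$ the marginal $Y$ if $i=0$, the marginal $1+Y$ if $i=f(u)$, and the marginal $1$
otherwise. The same holds for $v$. These numbers do not depend on $e$, so we can also use them on
the identity relations. We obtain an integer weighting $y\ge1$ of $\D$ with
$|y|=(2Y+q)|V|\le3Y|V|$. Proposition~\ref{prop:weight} gives the claim.

\step{Proof of (ii).} Suppose that $\opt(Q_h,\D)\le2^{-16}LY|V|$. Take an integer weighting
$y\ge1$ with $|y|=\opt(Q_h,\D)$, and put $y[A=(u,i)]$ tokens into the cup $(u,i)$. Call a vertex
\emph{modest} if its $q+1$ cups hold at most $2^{-14}LY$ tokens in total. At most $|V|/4$ vertices
are not modest. They touch at most $d|V|/4=|E|/2$ edges.

Let $e=(u,v)$ have two modest endpoints. The restriction of $y$ to a copy of $\D_e$ is an integer
weighting that is at least $1$. Its root marginals are the token counts above, because the
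relations leading to that copy are identities. By Proposition~\ref{prop:game}(ii), Solver survives
the strategy for $\Lambda_e$ from these counts. Their total is at most $2^{-13}LY$. By
Lemma~\ref{lem:test}, there must be $(a,b)\in\Lambda_e$ with both $(u,a)$ and $(v,b)$ rich.

A modest vertex has at most $2^{-14}L/2^{-11}=L/8$ rich cups. Let each vertex independently choose
the index of one of its rich cups uniformly at random, or an arbitrary index if it has none. Each
edge with two modest endpoints is satisfied with probability at least $64/L^2$. Hence
$\val(G)\ge32/L^2>1/L^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:lc} with $\eta=1/L^2$, so that $q,d\le L^{2\kappa}$. There is then an
absolute constant $C'$ such that the condition on $h$ in Proposition~\ref{prop:red} holds whenever
$h\ge C'L^3$. Given $h\ge h_0=\lceil64C'\rceil$, let $L$ be the largest power of $4$ with
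$C'L^3\le h$. Then $L\ge4$ and $L>(h/C')^{1/3}/4$.

For fixed $h$, both reductions run in polynomial time. Put $t=3Y|V|$. Satisfiable formulas give
$\opt\le t$, and unsatisfiable ones give $\opt>2^{-16}LY|V|\ge2^{-18}L\,t$. The theorem follows
with $c=2^{-20}(C')^{-1/3}$. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

Let $G$ have two vertices and $q=L^2$ parallel edges. The $j$-th edge has the constraint
$\{(a,b): b-a\equiv j \pmod q\}$. Every map satisfies exactly one edge, so $\val(G)=1/L^2$. Choose
$L=\Theta(h^{1/3})$ so that Proposition~\ref{prop:red} applies. It gives $\opt>2^{-16}LY|V|$.

On each copy of $\D_e$, average the weightings of Proposition~\ref{prop:game}(i) over the $q$
labels. The root marginals are $Y$ for $i=0$ and $1+Y/q$ for $i\ge1$, independently of $e$. As in
the proof of Proposition~\ref{prop:red}(i), this yields a real weighting $y\ge1$ with
$|y|\le3Y|V|$. \qed

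\subsection{Proof of Corollary~\ref{cor:comb}}

For a formula of length $m$, choose a power $L$ of $4$ with $L^3=\Theta(\log m\log\log m)$, and
let $h=\lceil C'L^3\rceil$. Theorem~\ref{thm:lc} with $\eta=1/L^2$ takes time
$m^{O(\log L)}=2^{O(L^3)}$. Proposition~\ref{prop:red} then also takes time $2^{O(L^3)}$, so its
output has length $N\le2^{O(L^3)}=m^{O(\log\log m)}$. The gap is at least
$2^{-18}L=\Omega((\log N)^{1/3})$. For small enough $c'$, an algorithm with the stated ratio would
thus decide SAT in time $m^{O(\log\log m)}$. \qed

\section{Missing Proofs of Section~\ref{sec:tight}}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $y\ge1$ be an optimal real weighting, let $\tau=|y|$, and let $M=\lceil(\ln k)^{1/3}\rceil$.

\step{Rounding.} We again use cups, now with real \emph{weights} in place of profiles. Root a join
tree. Start with one cup of weight $\tau$ that holds $N=\lceil(4M+2)\tau\rceil$ tokens. Split off
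one part at a time until there is a cup of weight $y(t)$ for each tuple $t$ of the root relation.
To pass from a relation to a child, copy its cups with their tokens and merge those that agree on
the common attributes. Then split the merged cups, one part at a time, into the tuples of the
child. All cups have weight at least $1$.

Suppose that a split $s$ divides a cup with $c$ tokens into parts of weights $\alpha$ and
$\alpha'$. The first part receives $c\alpha/(\alpha+\alpha')+\xi_s$ tokens and the second receives
the rest. Here $\xi_s$ rounds up or down to an integer, at random and with conditional mean zero.
The final token counts form an integer weighting $\hat y\ge0$ with $|\hat y|=N$.

\step{The error at one tuple.} Fix a tuple $t$, and consider the merges and splits on the way from
the root to its relation, one at a time. Going backwards, assign a \emph{value} to each cup. At
the end, the cup of $t$ has value $1/y(t)$ and all others have value $0$. Cups that get merged
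inherit the value of the merged cup. A cup that gets split has the weighted average of the values
$g_s$ and $g'_s$ of its first and second part. The values do not depend on the random choices.

At all times, the sum of weight times value is $1$. The sum of tokens times value starts at
$N/\tau$, is unchanged by merges, and changes by $\xi_s(g_s-g'_s)$ at the split $s$. Thus
\begin{equation}\label{eq:err}
\frac{\hat y(t)}{y(t)}=\frac N\tau+\sum_s\xi_s(g_s-g'_s).
\end{equation}
Let $a_s$ and $b_s$ be the lengths of the parts below and above $1/M$ of the interval between
$g_s$ and $g'_s$. We claim that
\begin{equation}\label{eq:ab}
\sum_sa_s^2\le\frac4M,\qquad\sum_sb_s\le2(M+1).
\end{equation}

\step{Proof of the claim.} Let $\mu$ be the measure that places the weight of each current cup at
its value. Its first moment is $1$, so $W(\theta)=\mu((\theta,\infty))\le1/\theta$. Let
$\varphi(x)=x^2$ for $x\le1/M$ and $\varphi(x)=2x/M-1/M^2$ otherwise. Let $H(u)$ be the largest
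first moment of a part of $\mu$ with mass at most $u$. Then
$H(u)=\int_0^\infty\min\{u,W(\theta)\}\,d\theta\le1$. Define
\[
\Phi_1=\int\varphi\,d\mu,\qquad
\Phi_2=\int_0^{M+1}H(u)\,du=\int_0^\infty\psi(W(\theta))\,d\theta,\qquad
\text{where }\psi(x)=\int_0^{M+1}\min\{u,x\}\,du .
\]
We have $0\le\Phi_1\le2/M$ and $0\le\Phi_2\le M+1$. The function $\psi$ is concave, with
$\psi''=-1$ on $(0,M+1)$. Neither potential increases when a part of $\mu$ is moved to its mean.
For $\Phi_1$ this follows from convexity. For $H(u)$, any share of the new point mass can be
replaced by the same share of the original part.

Going backwards, a merge leaves $\mu$ unchanged, and a split $s$ moves two masses, at $g\le g'$
say, to their mean. Both masses are at least $1$. So we can first move one unit of each to the
midpoint $\bar g=(g+g')/2$, and then move everything to the mean. It suffices to bound the
decrease in the first stage.

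The decrease of $\Phi_1$ is $\varphi(g)+\varphi(g')-2\varphi(\bar g)$, which is non-negative and
non-decreasing in $g'$. If $g<1/M$, replacing $g'$ by $\min\{g',1/M\}$ shows that it is at least
$a_s^2/2$. Otherwise $a_s=0$.

For $\Phi_2$, the function $W$ drops by $1$ on $[\bar g,g')$ and rises by $1$ on $[g,\bar g)$.
Pair each $\theta\in(\bar g,g')$ with its mirror image in $\bar g$, where the old $W$ is at least
$W(\theta)$. By concavity, the integrand decreases on this pair by at least
\[
2\psi(W(\theta))-\psi(W(\theta)-1)-\psi(W(\theta)+1)\ \ge\ 0 .
\]
If $\theta\ge1/M$, then $1\le W(\theta)\le M$ and this expression equals $1$. Such $\theta$ make
up a length of at least $b_s/2$ in $(\bar g,g')$. So $\Phi_2$ decreases by at least $b_s/2$.
Summing over all splits proves~\eqref{eq:ab}.

\step{Few tuples are missed.} Let $Z_t=\sum_s\operatorname{sign}(g_s-g'_s)\,a_s\xi_s$. We have
$|\xi_s|\le1$, so~\eqref{eq:err} and~\eqref{eq:ab} give $\hat y(t)/y(t)\ge2M+Z_t$. Hence
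$\hat y(t)=0$ implies $Z_t+2M\le0$. Given the past, $\xi_s$ has mean zero and lies in an interval
of length $1$. Hoeffding's lemma then gives
$\mathbb E[e^{r\xi_s}\mid\text{past}]\le e^{r^2/8}$ for every real $r$.

Put $\beta=2M^2$. At any stage of the process, let $Z_t^{\circ}$ be the part of $Z_t$ from the
splits already made. Let $U_t$ be the sum of $a_s^2$ over the remaining splits on the way to $t$.
Then
\[
\Psi=\sum_{t\in\D}\exp\bigl(-\beta(Z_t^{\circ}+2M)+\beta^2U_t/8\bigr)
\]
does not increase in conditional expectation at any split. By~\eqref{eq:ab}, it starts at no more
than $|\D|e^{-4M^3+2M^3}\le|\D|/k\le\tau$. At the end, it is at least the number of tuples with
$\hat y(t)=0$.

Following the method of pessimistic estimators~\cite{Raghavan}, choose at each split the rounding
that makes $\Psi$ smaller. With $S$ splits in total, it suffices to evaluate $\Psi$ up to an
additive error $1/(2S)$. This takes polynomial time, since the exponents are rationals of
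polynomial length and magnitude. At most $\tau+1$ tuples are then missed.

Proposition~\ref{prop:weight} turns $\hat y$ into at most $N$ result tuples. By global
consistency, each missed tuple extends to a result tuple, which we add. The resulting set is
result-preserving and has size at most $N+\tau+1\le(4M+5)\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

\step{Lower bound.} Let $h=\bt(F)$. Since $F$ is a tree, the complete binary tree of height $h$
can be obtained from it by contracting edges only. Take a globally consistent database for $Q_h$.
Put its relations on the edges of $F$ that are not contracted. On each contracted edge, put the
identity relation on the values of the attribute that the edge is contracted into. The result
tuples of the two queries correspond one-to-one, and so do their result-preserving sets. Now apply
Theorem~\ref{thm:main}.

\step{Decomposing the tree into paths.} Root $F$ and define ranks bottom-up. A leaf has rank $0$.
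Any other node has the largest rank of its children, plus one if at least two children attain it.
By induction, the subtree of a node of rank $j$ has the complete binary tree of height $j$ as a
minor, with that node contracted into the root. So the rank $\rho$ of the root of $F$ is at most
$\bt(F)$.

At each inner node, mark the edge to one child of largest rank. Ranks never increase downwards,
and they strictly decrease along unmarked edges. Partition the edges into downward paths: one
follows the marked edges from the root, and each of the others consists of an unmarked edge and
the chain of marked edges below it. The \emph{level} of a path is the number of unmarked edges
between the root and its end. Levels range from $0$ to at most $\rho$.

\step{Rounding along one path.} Let $y\ge1$ be an optimal real weighting and let $j\ge2$ be an
integer. Suppose that the first attribute $A$ of a path is given integer counts
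$c(v)\ge j\cdot y[A=v]$. Weightings of the path are flows in the network whose nodes are attribute
values and whose arcs are tuples. There is a real flow with supplies $c(v)$ that is at least $jy$
on every arc: take $jy$ and route the surplus arbitrarily, using global consistency. By
integrality of network flows, we can compute in polynomial time an integer flow with the same
supplies that is at least $\lfloor jy(t)\rfloor\ge(j-1)y(t)$ on every arc $t$.

\step{Upper bound.} Give each value $v$ of the root attribute $A$ the count
$\lceil(\rho+2)\,y[A=v]\rceil$. Process the paths by increasing level, each time using the
marginals already fixed at the first attribute as its counts. By induction, a path of level $i$
receives counts of at least $\rho+2-i$ times those of $y$. It produces weights of at least
$(\rho+1-i)y\ge1$. Together these weights form an integer weighting that is at least $1$. Its
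total is at most $(\rho+3)|y|\le(\bt(F)+3)\cdot\opt$, and Proposition~\ref{prop:weight} yields the
cover. \qed

\end{document}
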